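# On the Sample Complexity of Blackstone-Consistent Blame Attribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A blame attribution procedure is Blackstone-consistent if uncertainty about the agents' policies never raises anyone's blame. We determine how much data this guarantee costs in a known multi-agent MDP whose behavior policy is sampled in every state. Let $n$ be the number of agents, $H=1/(1-\gamma)$ the horizon and $\Delta$ the inefficiency to be explained. Assume rewards in $[0,1]$, four actions per agent, at most $e^{\sqrt n}$ states, $n$ large, $H\ge2$ and $\Delta\le H/16$. At a fixed small error probability, recovering a fraction $1-\varepsilon\ge 1/2$ of the Shapley blame without over-blaming anyone takes $\Theta(n^3H^2/(\varepsilon^2\Delta))$ samples per state in the worst case. This exceeds the cost of estimating that blame in $L_1$ by a factor $\Omega(n)$. Changing the blame method does not remove the cubic cost: for every method that spares non-pivotal agents, recovering half of its blame takes $\Omega(n^3H^2/\Delta)$ samples. Naming just one pivotal agent with error probability $\delta\in[e^{-\sqrt n},1/200]$ takes $\Theta(n\min\{n,1/\delta\}^2H^2/\Delta)$ samples. The lower bounds hide the identity of an innocent agent in a wiretap code.

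> *... it is difficult even in principle to identify who is morally responsible for political outcomes.*
>
> —Dennis F. Thompson, on the problem of many hands.

## 1 Introduction

An auditor who apportions blame within a team seldom knows the team's policies exactly. Triantafyllou, Singla and Radanovic [1] proposed that the agents should get the benefit of this doubt, a requirement they named *Blackstone consistency*. They achieved it in multi-agent Markov decision processes (MMDPs) by minimizing each agent's blame over an uncertainty set. They also noted that such sets can be built from data if the guarantee is allowed to fail with small probability.

In their experiments, the blame that survives this minimization shrinks as uncertainty grows, at rates that differ between methods. One might hope to save more of it with better uncertainty sets, a better estimator or a more robust blame method. We ask: *how much evidence does the best procedure need before it can blame a team without over-blaming any member?*

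We answer this up to constant factors, in the regime stated in the abstract.

- **An optimal procedure.** Subtracting an explicit margin from the empirical Shapley value recovers a fraction $1-\varepsilon$ of the blame from $O(n^3H^2/(\varepsilon^2\Delta))$ samples per state. We prove a matching lower bound. If only the *total* blame must not be overstated, $O(n^2H^2/(\varepsilon^2\Delta))$ samples give the same $L_1$ accuracy.
- **A lower bound for every invariant method.** Recovering half of the blame takes $\Omega(n^3H^2/\Delta)$ samples for any method that gives non-pivotal agents zero blame. No other axiom is needed. This covers all five methods studied in [1].
- **A polynomial price for confidence.** Naming one pivotal agent with error probability $\delta$ takes $\Theta(n\min\{n,1/\delta\}^2H^2/\Delta)$ samples. Until $\delta$ reaches $1/n$, the cost grows as $1/\delta^2$ rather than the usual $\log(1/\delta)$.
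- **The limit of total variation balls.** The uncertainty sets in the experiments of [1] can force zero blame at a radius of order $\Delta/(n^2H^2)$, and this order is tight. With radius $N^{-1/2}$ for $N$ samples, they need $N=\Omega(n^4H^4/\Delta^2)$. Our procedure improves on this by a factor of order $nH^2/\Delta$.

### 1.1 Other Related Work

The closest work is [1]. Its Theorem 3 turns an assumed $L_1$ error into approximate versions of the axioms, but it gives no sample bounds. Shapley-based responsibility has also been developed for causal models [2] and for stochastic games with a given strategy profile [3]. Lorini et al. [4] study PAC learning of responsibility from labeled verdicts in Boolean games. Other work estimates allocations from sampled coalition values [5, 6] or bounds their sensitivity to perturbations [7, 8]. Our auditor sees neither verdicts nor coalition values, and must err on one side for all agents at once. We know of no earlier lower bound for this problem.

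We borrow several tools. Per-state sampling is the analogue of the generative model in reinforcement learning [9]. Our Hellinger comparison follows the technique behind small-loss bounds [10, 11], and we use a concentration inequality of Agrawal [12]. The hard environment adapts Wyner's wiretap coding and soft covering [13, 14]. The correlation bound in Lemma 3 is an instance of the tensorization of maximal correlation [15]. The new step is to realize such a code *exactly* in the best-response values of all coalitions.

## 2 Formal Setting

We use the model of [1], with bounded rewards and an explicit source of data.

### 2.1 Preliminaries

An MMDP $M$ has agents $[n]=\{1,\dots,n\}$, a finite state space $\mathcal S$, at most $m\ge2$ actions per agent, rewards in $[0,1]$, a transition kernel, an initial distribution and a discount factor $\gamma<1$. Put $H=1/(1-\gamma)$. Joint policies are stationary and factorize over the agents. Let $J(\pi)$ be the expected discounted return and $J^*$ its maximum.

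The inefficiency that remains after a coalition $S$ best-responds to $\pi$ is
$$G_\pi(S)=J^*-\max_{\pi'_S}J(\pi'_S,\pi_{-S}).$$
It is nonincreasing in $S$, and $G_\pi([n])=0$. The inefficiency of the behavior policy $\pi^b$ is $\Delta=G_{\pi^b}(\emptyset)$. In the notation of [1], $\Delta_S=\Delta-G_{\pi^b}(S)$. Agent $i$ is *pivotal* under $\pi$ if $G_\pi(S\cup\{i\})\neq G_\pi(S)$ for some $S$.

We write $x_+=\max\{x,0\}$ and $h^2(p,q)=\sum_a(\sqrt{p(a)}-\sqrt{q(a)})^2$. The squared Hellinger distance $h^2$ is subadditive over products, does not increase under data processing, and is at most the KL divergence.

### 2.2 Blame Attribution from Samples

A *method* $\Psi$ maps $(M,\pi^b)$ to a vector $\beta\in\mathbb R^n_{\ge0}$. The Shapley value $\Psi_{SV}$ is given by
$$\beta_i=\sum_{S\subseteq[n]\setminus\{i\}}\frac{|S|!\,(n-|S|-1)!}{n!}\big[G_{\pi^b}(S)-G_{\pi^b}(S\cup\{i\})\big].\tag{1}$$
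Its entries sum to $\Delta$.

A *procedure* knows $M$ and receives $N$ independent joint actions from $\pi^b(\cdot|s)$ for each state $s$. It may randomize, and it outputs $\widehat\beta\in\mathbb R^n_{\ge0}$. We place no limit on its computation.

### 2.3 Desirable Properties

Let $\beta=\Psi(M,\pi^b)$. Inequalities between vectors are coordinatewise.

- *Invariance.* $\Psi$ is invariant if $\beta_i=0$ whenever $i$ is not pivotal.
- *$\delta$-validity.* A procedure is $\delta$-valid if $\Pr(\|\widehat\beta\|_1\le\Delta)\ge1-\delta$ for every $\pi^b$.
- *$\delta$-Blackstone consistency.* A procedure is $\delta$-Blackstone-consistent with $\Psi$ if $\Pr(\widehat\beta\le\beta)\ge1-\delta$ for every $\pi^b$.
- *Recovery.* An output *recovers a fraction $\alpha$* if $0\ne\widehat\beta\le\beta$ and $\|\widehat\beta\|_1\ge\alpha\|\beta\|_1$.

The first three come from [1], with an error probability added to the second and third. The last measures how informative a consistent output is.

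## 3 Shapley Value from Samples

This section gives the upper bounds, which hold for every MMDP. Proofs are in Appendix C.

Let $\widehat\pi$ be the product of the agents' empirical policies, and put $\widehat G=G_{\widehat\pi}$ and $\widehat\Delta=\widehat G(\emptyset)$. For $\delta\in(0,1)$ define
$$L=mn+\sqrt n\,\ln\frac{2|\mathcal S|}{\delta},\qquad \kappa=H\sqrt{8L/N},\qquad \xi=\kappa\big(2\widehat\Delta^{1/2}+\kappa\big).$$
Our uncertainty set $\mathcal P$ consists of the policies $\pi$ with
$$\sum_{j\in U}h^2\big(\pi_j(\cdot|s),\widehat\pi_j(\cdot|s)\big)\le\frac{4L}{N}\sqrt{|U|/n}\qquad\text{for all }s\in\mathcal S,\ U\subseteq[n].$$

**Lemma 1.** *With probability at least $1-\delta/2$ we have $\pi^b\in\mathcal P$. Every $\pi\in\mathcal P$ and $S\subseteq[n]$ satisfy*
$$\big|G_\pi(S)^{1/2}-\widehat G(S)^{1/2}\big|\le\kappa\,(1-|S|/n)^{1/4}.$$

Let $\widetilde\beta=\Psi_{SV}(M,\widehat\pi)$, $\beta=\Psi_{SV}(M,\pi^b)$ and $\varepsilon\in(0,1)$. Neither procedure below needs to know $\Delta$ or $\varepsilon$.

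**Validity.** To protect the total, it is enough to rescale $\widetilde\beta$.

**Proposition 1.** *The procedure $\widehat\beta=(1-\xi/\widehat\Delta)_+\widetilde\beta$, with $\widehat\beta=0$ when $\widehat\Delta=0$, is $\delta$-valid. If $N\ge800\,nLH^2/(\varepsilon^2\Delta)$, then $\|\widehat\beta-\beta\|_1\le\varepsilon\Delta$ with probability at least $1-\delta$.*

**Blackstone consistency.** To protect each agent, we subtract a margin.

**Theorem 1.** *The procedure $\widehat\beta_i=(\widetilde\beta_i-2\xi)_+$ is $\delta$-Blackstone-consistent with $\Psi_{SV}$. If $N\ge800\,n^2LH^2/(\varepsilon^2\Delta)$, it recovers a fraction $1-\varepsilon$ with probability at least $1-\delta$.*

If $m$ is constant and both $|\mathcal S|$ and $1/\delta$ are at most $e^{\sqrt n}$, then $L=O(n)$. The two sample bounds are then quadratic and cubic in $n$.

## 4 Limits of Blame Attribution under Uncertainty

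We now show that the cubic cost is unavoidable. Proofs are in Appendix E. All lower bounds assume
$$n\ge n_0,\qquad \gamma\ge1/2,\qquad 0<\Delta\le H/16.\tag{A}$$
Here $n_0$, and $c,c_0,C$ below, are positive absolute constants. Given $n$ and $\gamma$, we call an MMDP *small* if it has at most $n$ states, four actions per agent and rewards in $\{0,1\}$.

### 4.1 Invariant Methods

**Theorem 2.** *Assume (A) and $N\le c\,n^3H^2/\Delta$. There is a small MMDP with the following property. For every invariant $\Psi$ and every procedure that is $\delta$-Blackstone-consistent with $\Psi$, there is a behavior policy of inefficiency $\Delta$ under which*
$$\Pr(\widehat\beta\text{ recovers a fraction }\alpha)\le\sqrt{(\delta+0.002)/\alpha}\qquad\text{for all }\alpha\in(0,1].$$
*In particular, if $\delta\le1/4$, half of the blame is recovered with probability less than $1-\delta$.*

The method may be asymmetric or discontinuous. It may depend on more than the coalition values, and it may be designed for this very MMDP. Recovery is measured against the method's own total, so deliberate under-blaming does not evade the bound.

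### 4.2 Shapley Value

For the Shapley value, the dependence on $\varepsilon$ in Theorem 1 is also optimal.

**Theorem 3.** *Assume (A), $\delta\le1/4$, $0<\varepsilon\le1/2$ and $N\le c\,n^3H^2/(\varepsilon^2\Delta)$. There is a small MMDP with the following property. Every procedure that is $\delta$-Blackstone-consistent with $\Psi_{SV}$ recovers a fraction $1-\varepsilon$ with probability less than $1-\delta$ under some behavior policy of inefficiency $\Delta$.*

### 4.3 Naming One Pivotal Agent

If $\Delta>0$, some agent is pivotal. A modest auditor might give up on scores and only try to name one such agent.

**Theorem 4.**

*(a) In every MMDP there is a procedure that names a pivotal agent with probability at least $1-\delta$ whenever $N\ge3000\min\{n,1/\delta\}^2LH^2/\Delta$.*

*(b) Assume (A), $0<\delta\le1/200$ and $N\le c\,n\min\{n,1/\delta\}^2H^2/\Delta$. There is a small MMDP in which every procedure that names an agent names a non-pivotal one with probability greater than $\delta$, under some behavior policy of inefficiency $\Delta$.*

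Confidence therefore cannot be amplified at logarithmic cost. Independent runs may name different agents, so a majority vote is of no use.

### 4.4 Total Variation Uncertainty Sets

The *ball of radius $\eta$* around $\pi$ contains the policies within total variation distance $\eta$ of $\pi$ for each agent and state. In the deterministic sense of [1], an output is Blackstone-consistent on an uncertainty set if $\widehat\beta\le\Psi(M,\pi)$ for every $\pi$ in that set.

**Proposition 2.**

*(a) In every MMDP, minimizing each agent's Shapley value over a ball of radius $\eta$ that contains $\pi^b$ distributes at least $\Delta-4n^2H^2\eta$.*

*(b) Under (A), there are a small MMDP and a policy $\pi^b$ of inefficiency $\Delta$ with the following property. For every invariant method, the only Blackstone-consistent output on the ball of radius $C\Delta/(n^2H^2)$ around $\pi^b$ is $0$. If $n\le N\le c\,n^4H^4/\Delta^2$, the same holds with probability $1-e^{-\Omega(\sqrt n)}$ for the ball of radius $N^{-1/2}$ around $\widehat\pi$.*

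A radius fixed in advance must be of order at least $N^{-1/2}$ to cover even a fair coin. Such balls are thus polynomially less sample-efficient than the procedure of Theorem 1.

## 5 The Hard Environment

All lower bounds use one construction. The agents occasionally make mistakes, and a hidden team makes slightly fewer than the rest. A large enough coalition can reduce the failure rate by naming a team to rely on. Each team comes with a group of agents whose help counts for less, or for nothing. A best-responding coalition knows the policy and names the hidden team. The auditor cannot even tell which group comes with that team.

**Parameters.** Assume (A), and put $w=\lfloor n/60\rfloor$ and $b=\lceil2n/5\rceil$. Fix $\theta\in(0,1]$ and a partition of $[n]$ into nonempty groups $E_1,\dots,E_K$, each of size at most $d\le w$. Define
$$\Phi(\Lambda)=\frac{\gamma^2H^2(1-e^{-\Lambda})}{1+\gamma H(1-e^{-\Lambda})}.$$
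This function is increasing and concave, and $\Phi(\Lambda)\le H^2\Lambda$. For $\Lambda\le1/H$, the denominator is at most $2$ and $1-e^{-\Lambda}\ge\Lambda/2$, so $\Phi(\Lambda)\ge H^2\Lambda/16$. Hence there is $\mu>0$ with
$$\Phi(\mu w^2)=\Delta,\qquad \mu w^2\le16\Delta/H^2\le 1/2.\tag{2}$$
Put $g(x)=\Phi(\mu\min\{w,x\}^2)$.

**Codebook.** A codebook consists of lists $\mathcal C_1,\dots,\mathcal C_K$. Each list holds $D=\lceil e^{n/500}\rceil$ subsets of $[n]$, called *teams*. The codebook is *separated* if every team has at least $0.45n$ members and any two entries share at most $0.3n$ members. The entries of a separated codebook are distinct. For large $n$ we have $KD\le2^w$, so we can fix a map from $\{\uparrow,\downarrow\}^w$ onto the teams.

**Environment.** Fix a separated codebook. The states are an initial state, levels $s_0,\dots,s_w$, and an absorbing failure state. The reward is $0$ in the failure state and $1$ elsewhere. Each agent has actions $0,1,\uparrow,\downarrow$, where $1$ represents a mistake. For a joint action, let $T$ be the set of agents who play an arrow.

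The initial state leads to $s_{2w-|T|}$ if $w<|T|\le2w$, and to $s_w$ otherwise. At a level, the process either stays or fails.

- At $s_w$, it stays with probability $e^{-\mu w^2}$ whatever the agents do.
- At $s_r$ with $r<w$, it fails unless $|T|=2w-r$. If $|T|=2w-r$, the first $w$ arrows name a team $Z$, say $Z\in\mathcal C_l$. Let $B$ be the first $b$ agents of $Z\setminus(T\cup E_l)$. These exist because $|Z|-3w\ge0.4n$. The process fails if some agent of $B$ plays $1$. Otherwise it stays with probability
$$\exp\big(-\mu\big[(r+\theta|T\cap E_l|)^2-r^2\big]\big).$$

**Behavior policies.** Any sets $Z_0,\dots,Z_{w-1}\subseteq[n]$ define a policy. At $s_r$ with $r<w$, agent $j$ plays $0$ with probability $\exp(-\mu x_{r,j}^2/b)$ and plays $1$ otherwise, where
$$x_{r,j}=r+4\theta d\cdot\mathbb 1[j\notin Z_r].$$
In all other states every agent plays $0$. The policy has *class $k$* if every $Z_r$ belongs to $\mathcal C_k$.

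The next two lemmas are proved in Appendix D. The first computes the value of every coalition.

**Lemma 2.** *For a separated codebook, every policy $\pi$ of class $k$ satisfies $G_\pi(S)=g(\rho_k(S))$ for all $S$, where*
$$\rho_k(S)=(1-\theta)(2w-|S|)_++\theta\,(2w-|S\setminus E_k|)_+.$$
*In particular, $\pi$ has inefficiency $\Delta$. If $\theta=1$, no agent in $E_k$ is pivotal.*

The second says that the data hide the class. Draw a random policy, and then two independent datasets $Y,Y'$ from it. Let $P_k$ be the law of $(Y,Y')$ when the $Z_r$ are independent and uniform in $\mathcal C_k$. Let $Q$ be the law when they are independent uniform subsets of $[n]$. Put $\zeta=n^2e^{-n/2000}$.

**Lemma 3.** *If $N\le c_0\,n^3H^2/(\theta^2d^2\Delta)$, then:*

*(a) some separated codebook has $\mathrm{TV}(P_k,Q)\le\zeta$ for all $k$;*

*(b) every real function $f$ satisfies $\mathbb E_Q[f(Y)f(Y')]\le(\mathbb E_Qf(Y))^2+10^{-3}\,\mathbb E_Q[f(Y)^2]$.*

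## 6 Conclusion

In the regime studied here, protecting every agent from excess blame costs a number of samples per state that is cubic in the number of agents. Invariance alone forces this cost, and the Shapley value attains it. Some limitations remain. a) The lower bounds are worst-case and asymptotic. We did not optimize $n_0$, which is large, and the transition rule uses an exponentially large codebook. Structured environments may be easier. b) We prove the $\varepsilon^{-2}$ lower bound only for the Shapley value, and we do not show that Proposition 1 is tight. c) The optimal dependence on a growing number of actions is open.

## References

[1] S. Triantafyllou, A. Singla, G. Radanovic. On blame attribution for accountable multi-agent sequential decision making. NeurIPS, 2021. arXiv:2107.11927.

[2] M. Friedenberg, J. Y. Halpern. Blameworthiness in multi-agent settings. AAAI, 2019.

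[3] C. Mu, M. Najib. Counterfactual reasoning for causal responsibility attribution in probabilistic multi-agent systems. arXiv:2605.13077, 2026.

[4] E. Lorini, V.-D. Ngo, J. Saarinen. Learning notions of responsibility: From PAC learnability to neural networks and LLMs. arXiv:2612.24168, 2026.

[5] S. Maleki, L. Tran-Thanh, G. Hines, T. Rahwan, A. Rogers. Bounding the estimation error of sampling-based Shapley value approximation. arXiv:1306.4265, 2013.

[6] E. Balkanski, U. Syed, S. Vassilvitskii. Statistical cost sharing. NeurIPS, 2017.

[7] J. T. Wang, R. Jia. Data Banzhaf: A robust data valuation framework for machine learning. arXiv:2205.15466, 2022.

[8] S. Kumabe, Y. Yoshida. Lipschitz continuous allocations for optimization games. arXiv:2405.11889, 2024.

[9] M. G. Azar, R. Munos, H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning* 91, 2013.

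[10] D. J. Foster, A. Krishnamurthy. Efficient first-order contextual bandits: Prediction, allocation, and triangular discrimination. NeurIPS, 2021.

[11] K. Wang, K. Zhou, R. Wu, N. Kallus, W. Sun. The benefits of being distributional: Small-loss bounds for reinforcement learning. arXiv:2305.15703, 2023.

[12] R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory* 66, 2020.

[13] A. D. Wyner. The wire-tap channel. *Bell System Technical Journal* 54, 1975.

[14] A. D. Wyner. The common information of two dependent random variables. *IEEE Transactions on Information Theory* 21, 1975.

[15] H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM Journal on Applied Mathematics* 28, 1975.

[16] G. Owen. Multilinear extensions of games. *Management Science* 18, 1972.

## A List of Appendices

- Appendix B tabulates the bounds.
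- Appendix C proves the results of Section 3.
- Appendix D proves the lemmas of Section 5.
- Appendix E proves the results of Section 4.

## B Table of Tasks and Sample Complexities

The table gives worst-case numbers of samples per state. It assumes (A), four actions per agent, $|\mathcal S|\le e^{\sqrt n}$, $e^{-\sqrt n}\le\delta\le1/200$ and $\varepsilon\le1/2$.

| Task | Samples per state |
|---|---|
| Valid Shapley estimate with $L_1$ error $\varepsilon\Delta$ | $O(n^2H^2/(\varepsilon^2\Delta))$ |
| Consistent recovery of a fraction $1-\varepsilon$, Shapley value | $\Theta(n^3H^2/(\varepsilon^2\Delta))$ |
| Consistent recovery of one half, any invariant method | $\Omega(n^3H^2/\Delta)$ |
| The same, using balls of radius $N^{-1/2}$ | $\Omega(n^4H^4/\Delta^2)$ |
| Naming one pivotal agent | $\Theta(n\min\{n,1/\delta\}^2H^2/\Delta)$ |

## C Proofs of the Results from Section 3

### C.1 Proof of Lemma 1

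*Coverage.* Let $\widehat p$ be the empirical distribution of $N$ independent samples from a distribution $p$ on $m$ symbols. Theorem I.3 of [12] states that
$$\mathbb E\,e^{t\,\mathrm{KL}(\widehat p\|p)}\le(1-t/N)^{-(m-1)}\qquad\text{for }0\le t<N.$$
Hence $\mathbb E\,e^{Nh^2(\widehat p,p)/2}\le2^{m-1}$.

Fix a state $s$ and a set $U$ of size $u\ge1$. The agents' samples are independent. By Markov's inequality,
$$\frac N2\sum_{j\in U}h^2\big(\pi^b_j(\cdot|s),\widehat\pi_j(\cdot|s)\big)\le um\ln2+u\ln\frac{en}u+\ln\frac{2|\mathcal S|}\delta$$
fails with probability at most $(2en/u)^{-u}\delta/(2|\mathcal S|)$. Since $\binom nu\le(en/u)^u$, these probabilities sum over $s$ and $U$ to at most $\delta/2$. Since $u\ln(en/u)\le2\sqrt{un}$ and $m\ge2$, the right side is at most $2L\sqrt{u/n}$. This proves the first claim.

*Comparison.* Let $\nu,\nu'$ be joint policies with $h^2(\nu(\cdot|s),\nu'(\cdot|s))\le\eta^2$ for all $s$. We claim that
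$$\big|\sqrt{J^*-J(\nu)}-\sqrt{J^*-J(\nu')}\big|\le\sqrt2\,H\eta.\tag{3}$$
We may assume $\eta^2\le2$. Stop the trajectory at an independent time $\tau$ with $\Pr(\tau\ge t)=\gamma^{t-1}$, so that $\mathbb E\tau=H$. Let $V^*$ and $Q^*$ be the optimal value functions, and put
$$c_t=V^*(s_t)-Q^*(s_t,a_t)\ge0,\qquad X=\sum_{t\le\tau}c_t.$$
Telescoping gives $\mathbb E_\nu X=J^*-J(\nu)$. Given $\tau\ge t$ and the history through $(s_t,a_t)$, the sum $\sum_{u=t}^\tau c_u$ likewise has mean $V^*(s_t)-Q^\nu(s_t,a_t)\le H$. Since $X^2\le2\sum_{t\le\tau}c_t\sum_{u=t}^\tau c_u$, we obtain $\mathbb E_\nu X^2\le2H\,\mathbb E_\nu X$. The same holds for $\nu'$.

The Hellinger affinity $1-h^2/2$ of the two trajectory laws of length $t$ is at least $(1-\eta^2/2)^t\ge1-t\eta^2/2$. So the laws $p,p'$ of the stopped trajectories satisfy $h^2(p,p')\le H\eta^2$. Writing $p-p'=(\sqrt p-\sqrt{p'})(\sqrt p+\sqrt{p'})$ and applying Cauchy–Schwarz gives
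$$|\mathbb E_\nu X-\mathbb E_{\nu'}X|\le\sqrt H\eta\cdot\sqrt{2H}\,\big(\sqrt{\mathbb E_\nu X}+\sqrt{\mathbb E_{\nu'}X}\big).$$
This proves (3).

Apply (3) to $(\pi'_S,\pi_{-S})$ and $(\pi'_S,\widehat\pi_{-S})$. By subadditivity we may take $\eta^2=(4L/N)\sqrt{1-|S|/n}$. Minimizing both square roots over $\pi'_S$ proves the second claim. ∎

### C.2 Proofs of Proposition 1 and Theorem 1

We work on the event $\pi^b\in\mathcal P$. Put $F=G_{\pi^b}-\widehat G$. Lemma 1 and $\widehat G(S)\le\widehat\Delta$ give
$$|F(S)|\le\xi\le\kappa(2\sqrt\Delta+3\kappa)\qquad\text{for all }S.\tag{4}$$

*Proposition 1.* The output has total $(\widehat\Delta-\xi)_+\le\Delta$, which proves validity.

Let $R_p$ contain each agent independently with probability $p$. The weight of $S$ in (1) equals $\int_0^1p^{|S|}(1-p)^{n-|S|-1}dp$, as in [16]. Hence, for any signs $\sigma_i$,
$$\sum_i\sigma_i(\widetilde\beta_i-\beta_i)=\int_0^1\frac{\mathbb E\big[F(R_p)\sum_i\sigma_i(\mathbb 1[i\in R_p]-p)\big]}{p(1-p)}\,dp\le\xi\int_0^1\sqrt{\frac n{p(1-p)}}\,dp\le3.2\sqrt n\,\xi.$$
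Rescaling moves $\widetilde\beta$ by at most $\xi$ in $L_1$, so $\|\widehat\beta-\beta\|_1\le4.2\sqrt n\,\xi$. The assumed sample size gives $\kappa\le\varepsilon\sqrt\Delta/(10\sqrt n)$. Then (4) gives $\xi\le0.23\,\varepsilon\Delta/\sqrt n$, and the claim follows. ∎

*Theorem 1.* By (1) and (4), $|\widetilde\beta_i-\beta_i|\le2\xi$. Hence $\beta_i-4\xi\le\widehat\beta_i\le\beta_i$ for all $i$, which proves consistency. The assumed sample size gives $\kappa\le\varepsilon\sqrt\Delta/(10n)$. The total shortfall is then at most $4n\xi\le0.92\,\varepsilon\Delta$. ∎

## D Proofs of the Lemmas from Section 5

### D.1 Proof of Lemma 2

A coalition $S$ has a deterministic stationary best response. This selects one level and one joint action at that level. If the resulting probability of staying is $e^{-\Lambda}$, the return is
$$1+\frac{\gamma}{1-\gamma e^{-\Lambda}}=H-\Phi(\Lambda).$$
We show that the least attainable $\Lambda$ is $\mu\min\{w,\rho_k(S)\}^2$. Since $\rho_k([n])=0$, this gives $J^*=H$ and proves the lemma.

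Level $s_w$ is always available and has $\Lambda=\mu w^2$. Consider a level $r<w$ and an action of $S$ with $\Lambda<\infty$. Agents outside $S$ never play arrows. So $T\subseteq S$, $|T|=2w-r$, and the action determines $Z$, $l$ and $B$. We have
$$\frac\Lambda\mu=(r+\theta|T\cap E_l|)^2-r^2+\frac1b\sum_{j\in B\setminus S}x_{r,j}^2.\tag{5}$$
Let $f=|B\cap S|$ be the number of agents in $B$ whose mistakes the coalition suppresses. Since $B\cap T=\emptyset$, we have $|S|\ge2w-r+f$. We will use
$$(x-f)_+\le x(1-f/b)\qquad\text{for }0\le x\le b.\tag{6}$$
We first show that $\Lambda\ge\mu\rho_k(S)^2$ in both possible cases.

*Case 1: the named team is $Z_r$.* Then $l=k$, and $x_{r,j}=r$ on $B$. Put $t=|T\cap E_k|$ and $y=r+\theta t$. By (5),
$$\Lambda/\mu=y^2-r^2f/b\ge y^2(1-f/b).$$
Since $B$ avoids $E_k$, we have $|S\setminus E_k|\ge2w-r-t+f$. As $r+t\le 2w\le b$, inequality (6) gives
$$\rho_k(S)\le(1-\theta)(r-f)_++\theta(r+t-f)_+\le y(1-f/b).$$
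Hence $\Lambda/\mu\ge\rho_k(S)^2$.

*Case 2: the named team is not $Z_r$.* Separation gives $|B\cap Z_r|\le0.3n\le3b/4$. Write $x_{r,j}=(1-\theta)r+\theta z_j$, where $z_j=r+4d\cdot\mathbb 1[j\notin Z_r]$. The average of $z_j$ over $B$ is at least $r+d$, and each $z_j\le5w\le b$. Removing $f$ terms therefore leaves $\frac1b\sum_{j\in B\setminus S}z_j\ge(r+d-f)_+$. Together with (6), this gives
$$\frac1b\sum_{j\in B\setminus S}x_{r,j}\ge(1-\theta)(r-f)_++\theta(r+d-f)_+\ge\rho_k(S).$$
The last step uses $|S\setminus E_k|\ge|S|-d$. By (5) and Cauchy–Schwarz, $\Lambda/\mu\ge\rho_k(S)^2$.

*Attainment.* Suppose $\rho_k(S)<w$. Since $\rho_k(S)\ge(2w-|S|)_+$, we have $|S|>w$. Choose $T\subseteq S$ of size $\min\{|S|,2w\}$ with as few members of $E_k$ as possible, and let $r=2w-|T|$. Then
$$r=(2w-|S|)_+,\qquad r+|T\cap E_k|=(2w-|S\setminus E_k|)_+.$$
So $r+\theta|T\cap E_k|=\rho_k(S)$. Let $T$ move the process to $s_r$ and name $Z_r$, while the rest of $S$ plays $0$. By (5), $\Lambda\le\mu\rho_k(S)^2$. ∎

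### D.2 Proof of Lemma 3

Only the samples at levels $r<w$ are random. Consider the $2N$ actions of agent $j$ at level $r$. Let their law be $p^+$ if $j\in Z_r$ and $p^-$ otherwise.

Each action is distributed as the indicator that a Poisson variable of mean $\mu x_{r,j}^2/b$ is nonzero. Poisson laws with means $\lambda,\lambda'$ have
$$h^2=2-2e^{-(\sqrt\lambda-\sqrt{\lambda'})^2/2}\le(\sqrt\lambda-\sqrt{\lambda'})^2.$$
By (2), for a small enough $c_0$,
$$h^2(p^+,p^-)\le\frac{32N\mu\theta^2d^2}b\le\frac{512N\theta^2d^2\Delta}{H^2w^2b}\le10^{-3}.$$

Under $Q$, the blocks of samples indexed by $(r,j)$ are independent, each with law $\bar p=(p^++p^-)/2$. Write $p^\pm=(1\pm\varphi_{r,j})\bar p$. Then
$$\mathbb E_Q\varphi_{r,j}=0,\qquad\mathbb E_Q\varphi_{r,j}^2=\frac12\sum\frac{(p^+-p^-)^2}{p^++p^-}\le h^2(p^+,p^-)\le10^{-3}.\tag{7}$$

*(a)* Draw all teams independently and uniformly among the subsets of $[n]$. By Hoeffding's inequality, each separation condition fails with probability at most $e^{-n/200}$. There are at most $(KD)^2\le4n^2e^{n/250}$ conditions. So the codebook is separated with probability $1-o(1)$.

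Given $Z_r=Z$, the data at level $r$ have density $\ell_Z=\prod_j(1\pm\varphi_{r,j})$ with respect to their law under $Q$, with the plus sign for $j\in Z$. The average of $\ell_Z$ over all $Z$ is $1$. By (7), $\mathbb E_Q\ell_Z^2\le e^{n/1000}$. Since the teams are independent,
$$\mathbb E_{\mathcal C_k}\,\mathbb E_Q\Big(\frac1D\sum_{Z\in\mathcal C_k}\ell_Z-1\Big)^2\le\frac{e^{n/1000}}D\le e^{-n/1000}.$$
The level-$r$ marginals of $P_k$ and $Q$ thus have expected total variation distance at most $\frac12e^{-n/2000}$.

There are at most $n^2$ pairs $(r,k)$. By Markov's inequality, these distances sum to at most $\zeta$ with probability at least $1/2$. For large $n$, some separated codebook therefore has this property. Both $P_k$ and $Q$ are products over levels, so $\mathrm{TV}(P_k,Q)\le\zeta$.

*(b)* Now define $\varphi_{r,j}$ from the $N$ samples of $Y$ alone. Then (7) still holds. For a set $I$ of pairs $(r,j)$, let $\varphi_I=\prod_{(r,j)\in I}\varphi_{r,j}$, and let $\sigma_I$ be the product of the corresponding signs. Expanding the density gives
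$$\mathbb E[f(Y)\mid Z_0,\dots,Z_{w-1}]=\sum_I\sigma_I\,\mathbb E_Q[f\varphi_I].$$
Under $Q$ the signs are independent and uniform, and $Y,Y'$ are conditionally independent. Hence
$$\mathbb E_Q[f(Y)f(Y')]=\sum_I(\mathbb E_Q[f\varphi_I])^2.$$
The term $I=\emptyset$ is $(\mathbb E_Qf)^2$. The $\varphi_I$ are orthogonal, and $\mathbb E_Q\varphi_I^2\le10^{-3}$ for $I\neq\emptyset$. By Bessel's inequality, the other terms sum to at most $10^{-3}\,\mathbb E_Qf^2$. ∎

## E Proofs of the Results from Section 4

We take $c\le c_0/36$, and $n_0$ large enough that $2\zeta<\min\{10^{-3},1/n\}$. Probabilities include the procedure's own randomness, which does not increase total variation distances.

### E.1 Proof of Theorem 2

Use $\theta=d=1$, $E_k=\{k\}$ and the codebook of Lemma 3. The idea is to compare two runs of the procedure. If both recovered much of $\beta$, their outputs would overlap. But each agent is rarely blamed and the runs are almost uncorrelated, so the overlap is small.

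Define $u_i=(\widehat\beta_i/\|\widehat\beta\|_1)^{1/2}$, with $u=0$ if $\widehat\beta=0$. Then $\|u\|_2\le1$.

Under every policy of class $i$, Lemma 2 and invariance give $\beta_i=0$. Consistency yields $P_i(u_i>0)\le\delta$, and so $Q(u_i>0)\le\delta+\zeta$. By Cauchy–Schwarz,
$$\sum_i(\mathbb E_Qu_i)^2\le\sum_iQ(u_i>0)\,\mathbb E_Qu_i^2\le\delta+\zeta.$$

Let $f(Y)$ be the mean of the vector $u$ over the procedure's randomness. Summing Lemma 3(b) over its coordinates gives
$$\mathbb E_Q\langle f(Y),f(Y')\rangle\le\delta+\zeta+10^{-3}.$$
The inner product lies in $[0,1]$. Its expectation under $P_1$ is therefore at most $\delta+2\zeta+10^{-3}\le\delta+0.002$. That expectation is the average of $\|\mathbb E_\pi u\|_2^2$ over the policies $\pi$ of class $1$. Fix one such policy with $\|\mathbb E_\pi u\|_2^2\le\delta+0.002$. By Lemma 2, it has inefficiency $\Delta$.

Let $\beta=\Psi(M,\pi)$. If $\beta=0$, recovery is impossible. Otherwise, let $v$ be the unit vector with $v_i=(\beta_i/\|\beta\|_1)^{1/2}$. We always have $\langle u,v\rangle\ge0$. When $\widehat\beta$ recovers a fraction $\alpha$,
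$$\langle u,v\rangle=\frac{\sum_i(\widehat\beta_i\beta_i)^{1/2}}{(\|\widehat\beta\|_1\|\beta\|_1)^{1/2}}\ge\Big(\frac{\|\widehat\beta\|_1}{\|\beta\|_1}\Big)^{1/2}\ge\sqrt\alpha.$$
Therefore $\sqrt\alpha\,\Pr_\pi(\text{recovery})\le\langle\mathbb E_\pi u,v\rangle\le\sqrt{\delta+0.002}$. For $\alpha=1/2$ and $\delta\le1/4$, the resulting bound is below $0.72<1-\delta$. ∎

### E.2 Proof of Theorem 3

If $\varepsilon>1/5$, then $N\le c_0n^3H^2/\Delta$, and the proof of Theorem 2 applies. Otherwise use $\theta=5\varepsilon$, $d=1$, $E_k=\{k\}$ and the codebook of Lemma 3.

Consider a policy of class $k$. By Lemma 2, agent $k$ contributes $g(r+1)-g(r+\theta)$ to each coalition of size $2w-r-1$ with $0\le r<w$. It contributes nothing to the other coalitions. Each size has total weight $1/n$ in (1), so
$$\beta_k=\frac\Delta n-a,\qquad\text{where }a=\frac1n\sum_{r=0}^{w-1}\big[g(r+\theta)-g(r)\big].$$
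The other agents are symmetric, so each of them has blame at least $\Delta/n$.

For $1\le r<w$ we have $(r+\theta)^2-r^2\ge\frac23\theta\,[(r+1)^2-r^2]$. Since $\Phi$ is increasing and concave,
$$g(r+\theta)-g(r)\ge\tfrac23\theta\,[g(r+1)-g(r)].$$
Also $g(1)\le H^2\mu\le16\Delta/w^2\le\Delta/4$. Summing over $r$ gives $a\ge\theta\Delta/(2n)$.

Let $W$ count the agents with $\widehat\beta_i>\Delta/n-a$. By consistency, agent $i$ is counted with probability at most $\delta$ under $P_i$, and hence at most $\delta+2\zeta$ under $P_1$. By Markov's inequality, some policy of class $1$ has
$$\Pr(W\ge n/2)\le2\delta+4\zeta<1-\delta.$$
If $W<n/2$ and $\widehat\beta\le\beta$, more than $n/2-1\ge0.4n$ agents each fall short by at least $a$. The total shortfall then exceeds $\theta\Delta/5=\varepsilon\Delta$. So recovering a fraction $1-\varepsilon$ requires $W\ge n/2$. ∎

### E.3 Proof of Theorem 4

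*(a)* For each $\pi\in\mathcal P$, take the set of agents that are not pivotal under $\pi$. Let $\mathcal X$ be the finite family of these sets. The procedure names an agent drawn from a distribution $p$ on $[n]$ that attains
$$q=\min_p\max_{X\in\mathcal X}p(X).$$
By Lemma 1, it suffices to show that $q\le\delta/2$ whenever $\pi^b\in\mathcal P$.

Suppose $q>0$. Then every agent lies in some member of $\mathcal X$, so $q\ge\max_ip_i\ge1/n$. By the minimax theorem, some distribution on $\mathcal X$ covers each agent with probability at least $q$. Draw $X_1,X_2,\dots$ independently from it. Put $S_0=\emptyset$ and $S_t=X_1\cup\dots\cup X_t$. Then $\mathbb E[1-|S_t|/n]\le(1-q)^t$, and almost surely $S_t=[n]$ for large $t$.

A policy $\pi\in\mathcal P$ whose non-pivotal set is $X_{t+1}$ has $G_\pi(S_t)=G_\pi(S_{t+1})$. Lemma 1 therefore gives
$$\widehat G(S_t)^{1/2}-\widehat G(S_{t+1})^{1/2}\le2\kappa(1-|S_t|/n)^{1/4}.$$
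Summing over $t$, taking expectations and applying Jensen's inequality,
$$\widehat\Delta^{1/2}\le2\kappa\sum_{t\ge0}(1-q)^{t/4}\le8\kappa/q.$$
If $\pi^b\in\mathcal P$, it follows that $\sqrt\Delta\le9\kappa/q$. The assumed sample size then gives $q<\frac12\max\{1/n,\delta\}$. Since $q\ge1/n$, we conclude that $q<\delta/2$.

*(b)* Take $\theta=1$ and $K=\min\{n,\lfloor1/(2\delta)\rfloor\}\ge100$ groups of nearly equal size. Then $d=\lceil n/K\rceil$ is at most $w$ for large $n$. Also $d\le6n/\min\{n,1/\delta\}$, so Lemma 3 applies.

Under $Q$, the named agent lies in some fixed group $E_k$ with probability at least $1/K$. Under $P_k$, this probability is at least $1/K-\zeta>1/(2K)\ge\delta$. The same bound then holds for some policy of class $k$. By Lemma 2, that policy has inefficiency $\Delta$ and no pivotal agent in $E_k$. ∎

### E.4 Proof of Proposition 2

*(a)* In each state, two policies in the ball have joint action distributions within total variation distance $2n\eta$. This remains true if a coalition switches to the same policy in both. Action values lie in $[0,H]$, so by the performance difference identity the returns differ by at most $2n\eta H^2$. Thus each $G_\pi(S)$ varies by at most $2n\eta H^2$ over the ball, and each Shapley value by at most $4n\eta H^2$. Summing over the agents proves the claim.

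*(b)* Use $\theta=d=1$, $E_k=\{k\}$ and any separated codebook. Let $\pi^b$ have class $1$. For each agent and level, the mistake probabilities of any two policies in the construction differ by at most
$$\mu\big[(r+4)^2-r^2\big]/b\le\mu\le C\Delta/(n^2H^2),$$
using (2) and $n\ge n_0$. The ball of radius $\mu$ around $\pi^b$ thus contains a policy of every class. Each agent is non-pivotal under one of these policies, so a consistent output is $0$.

For the last claim, take $c$ small enough that $\mu\le t:=N^{-1/2}/2$. By (2), every mistake probability is at most $\mu(w+4)^2/b\le5/n$. By Bernstein's inequality and $N\ge n$, its empirical estimate errs by more than $t$ with probability at most
$$2\exp\Big(-\frac{Nt^2}{10/n+2t/3}\Big)=e^{-\Omega(\sqrt n)}.$$
Take a union bound over the at most $n^2$ pairs of an agent and a level. With probability $1-e^{-\Omega(\sqrt n)}$, the ball of radius $2t$ around $\widehat\pi$ contains the ball of radius $\mu$ around $\pi^b$, and a consistent output is again $0$. ∎
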